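\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PD}{\mathbb{S}^D_{++}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{Representing every diffusion score matching objective\\ by a normalizing flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion score matching (DSM) weights the Fisher divergence by a diffusion matrix. Gong and Li showed that when this matrix is the inverse Jacobian of a normalizing flow, DSM is ordinary score matching after the flow. That hypothesis forces an associated Riemannian metric to be flat, and it excludes the standard diffusion matrix for multivariate Student-t data. We remove it. For every invertible $C^1$ diffusion matrix on $\R^D$, we construct a flow of $\R^{D+1}$ with two coupling layers, acting on the data and one Gaussian noise coordinate, which turns the diffusion Fisher divergence exactly into the ordinary one. The same flow works for all pairs of densities. For $C^2$ matrices it also reproduces the sample loss and the diffusion Stein discrepancy. One noise coordinate is optimal: without noise, a flow in $W^{1,1}_{\rm loc}$ can represent a smooth metric only if it is flat and complete. Just below that regularity the obstruction disappears, and every continuous diffusion matrix is represented by the gradient of a convex function. We also extend the representation to Riemannian manifolds.
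\end{abstract}

\section{Introduction}

Score matching (SM) \citep{hyv} and Stein discrepancy compare distributions without using normalizing constants. Their diffusion versions, DSM and DSD \citep{barp,gorham}, insert a matrix field $m(x)$ into the objective. A good choice of $m$ repairs the failure of SM on heavy tails \citep{barp} and can improve its statistical efficiency \citep{qin}.

\citet[Theorem 3.1]{gong} explained the role of $m$ in one case: if $m=(\nabla T)^{-1}$ for a flow $T$, then DSM is SM in the coordinates $y=T(x)$. They noted that not every invertible $m$ has this form. Later work develops the same correspondence. \citet{robbins} gives a general change of variables formula for scores and uses it to generalize sliced score matching \citep{song}. \citet{kume} identify weights with transformations of the data in dimension one. For arbitrary weights in higher dimension, the closest result we know is that of \citet{shetty}. They obtain every $C^2$ positive definite weight as a limit of minimum probability flow objectives, which is not a change of variables. Isometric embedding \citep{nash54,nash56} offers another route, but the embedded laws have no densities, and for a generic metric a smooth embedding needs at least $D(D+1)/2$ dimensions \citep{gromov}.

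In this paper we show that the flow interpretation holds exactly for all diffusion matrices. Our contributions are as follows.
\begin{itemize}
\item We prove that every DSM or DSD objective is the ordinary one after a flow with a single noise coordinate (Theorems \ref{thm:main} and \ref{thm:stein}). There is no condition on the curvature, growth or conditioning of $m$.
\item We show that the flow can be made bi-Lipschitz when $m$ is well conditioned. We also give a Student-t model in which a flow with noise makes SM efficient and no smooth flow without noise does (Propositions \ref{prop:lip} and \ref{prop:eff}).
\item We extend the representation to Riemannian manifolds, where the number of noise coordinates need not depend on the metric (Theorem \ref{thm:manifold}).
\item We determine what is possible without noise. Sobolev flows represent only complete flat metrics, while H\"older continuous gradients of convex functions represent all metrics (Theorem \ref{thm:nonoise}).
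\end{itemize}

Several ingredients are borrowed. Flows on data padded with noise are the augmented flows of \citet{huang}, and coupling layers are as in \citet{dinh}. The averaged matrix in Eq.~\eqref{eq:avg} below is the effective diffusion coefficient of coarse-graining \citep{legoll}; our task is to prescribe it. Writing a target as an average along a curve that surrounds it is the basic device of convex integration \citep{nash54,gromov}. What is new here is that the noise coordinate performs this average exactly, so that no differential equation in $x$ has to be solved.

\section{Background: Diffusion Fisher divergence}

\subsection{Score matching and Stein discrepancy}

Throughout, $p$ and $q$ are positive $C^2$ densities on $\R^D$. We write $s_p=\nabla\log p$ and $\Delta=s_p-s_q$. The cone of positive definite matrices is $\PD$, and $\ip{E}{B}=\tr(EB)$ for symmetric matrices. The standard Gaussian density and distribution function on $\R$ are $\gamma$ and $N$.

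A \emph{diffusion matrix} is a continuous field $m$ of invertible $D\times D$ matrices. We put
\[
A=mm^\top,\qquad G=A^{-1},
\]
and regard $G$ as a Riemannian metric. The Fisher divergence and its diffusion version take values in $[0,\infty]$ and are
\begin{equation}\label{eq:fisher}
\F(q,p)=\tfrac12\E_q\|\nabla\log(p/q)\|^2,\qquad
\F_m(q,p)=\tfrac12\E_q[\Delta^\top A\Delta].
\end{equation}
Under the usual boundary conditions, $\F_m(q,p)$ differs by a constant independent of $p$ from the $q$-expectation of the sample loss
\[
\ell_m(p)=\tfrac12 s_p^\top As_p+\dv(As_p).
\]
For a class $\mathcal H$ of $C^1$ vector fields, the diffusion Stein discrepancy is
\[
DSD_m(q,p)=\sup_{f\in\mathcal H}\E_q\,\mathcal S^m_p[f],\qquad
\mathcal S^m_p[f]=(m^\top s_p)^\top f+\dv(mf).
\]
The choice $m=I$ gives ordinary score matching and Stein discrepancy.

\subsection{Motivating example: multivariate Student-t distribution}\label{sec:example}

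For Student-t data on the line, \citet{gong}, following \citet{barp}, use a diffusion coefficient that grows quadratically. Its isotropic version on $\R^D$, centred at the origin, is
\begin{equation}\label{eq:student}
m(x)=(1+\|x\|^2/c)\,I,\qquad c>0.
\end{equation}
Then $G=(1+\|x\|^2/c)^{-2}I$ is a round sphere in stereographic coordinates. For $D\ge2$ its sectional curvature is $4/c$. If instead $m=(\nabla T)^{-1}$, then $G=\nabla T^\top\nabla T$ is a pullback of the Euclidean metric and has zero curvature. So for $D\ge 2$ the known flow interpretation does not apply to \eqref{eq:student}, even on a small ball.

\section{Every diffusion matrix as a normalizing flow}

\subsection{Interpreting DSM/DSD using one noise coordinate}

A \emph{flow with $k$ noise coordinates} is a diffeomorphism $T$ of $\R^D\times\R^k$. Let $q_Y$ be the density of $y=T(x,z)$, where $x\sim q$ and $z\sim\mathcal N(0,I_k)$ are independent, and define $p_Y$ in the same way. We say that $T$ \emph{represents} $m$ if
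\[
\F(q_Y,p_Y)=\F_m(q,p)\qquad\text{for all }q,p.
\]
Let $X(y)$ denote the first $D$ components of $T^{-1}(y)$. The noise density and the Jacobian determinant cancel in the ratio, so $p_Y/q_Y=(p/q)\circ X$. The chain rule and Tonelli's theorem give
\begin{equation}\label{eq:avg}
\F(q_Y,p_Y)=\tfrac12\E_q[\Delta^\top A_T\Delta],\qquad
A_T(x)=\E_z\big[(\nabla X\,\nabla X^\top)(T(x,z))\big],
\end{equation}
whenever $A_T$ is finite. The case $k=0$ is the theorem of \citet{gong}. Our main result is that with $k=1$ the field $A_T$ is arbitrary.

\begin{theorem}\label{thm:main}
Let $D\ge1$, and define the affine coupling layer
\[
\Phi(x,t)=\big((1+t^2)x+b(t),\,t\big),\qquad b_j(t)=e^t\sin(\pi^jt),\quad j=1,\dots,D.
\]
There is a real-analytic function $H:\R^D\times\PD\times\R\to\R$, depending only on $D$, with the following property. For every diffusion matrix $m$ of class $C^r$, $1\le r\le\infty$, the map
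\[
T_m(x,z)=\Phi\big(x,\;H(x,\,m(x)m(x)^\top,\,z)\big)
\]
is a $C^r$ diffeomorphism of $\R^{D+1}$, and $\F(q_Y,p_Y)=\F_m(q,p)$ for all $q,p$.
\end{theorem}

The outer layer is the same for all $m$. The inner layer changes only the noise, and it uses only the value of $m$ at $x$. To build it we need a standard fact about exponential families \citep[Chapter 9]{bn}, whose short proof we include.

\begin{lemma}\label{lem:tilt}
Let $\mu$ be a finite measure with full support on an open set $U\subset\R^k$, and let $f$ be a continuous map from $U$ to a finite-dimensional Euclidean space. Suppose that $\Psi(\Lambda)=\int e^{\ip{\Lambda}{f}}d\mu$ is finite for all $\Lambda$, and that
\begin{equation}\label{eq:surround}
\text{for every $E\ne0$ there is $t\in U$ with }\ip{E}{f(t)}>0.
\end{equation}
Then $\Psi$ has positive definite Hessian and exactly one critical point $\Lambda$. At that point $\int f\,e^{\ip{\Lambda}{f}}d\mu=0$.
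\end{lemma}

\begin{proof}
Since $\Psi$ is finite everywhere, we may differentiate under the integral. Fix $E\neq0$. By \eqref{eq:surround} and continuity, $\ip{E}{f}$ exceeds a positive constant on a set of positive measure. Hence $\nabla^2\Psi[E,E]=\int\ip{E}{f}^2e^{\ip{\Lambda}{f}}d\mu>0$, and $\Psi(sE)\to\infty$ as $s\to\infty$. The closed convex set $\{\Psi\le\Psi(0)\}$ therefore contains no ray from $0$, so it is compact. Thus $\Psi$ has a unique minimizer, and the last identity says that $\nabla\Psi=0$ there.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: the outer layer.} Write $y=(y',t)$. Since the inner layer fixes $x$, we have $X(y)=(y'-b(t))/(1+t^2)$ for any choice of $H$. At $y=\Phi(x,t)$,
\begin{equation}\label{eq:C}
\nabla X=\frac{[\,I,\ -w\,]}{1+t^2},\qquad
C(x,t):=\nabla X\,\nabla X^\top=\frac{I+ww^\top}{(1+t^2)^2},\qquad w=2tx+e^tu(t),
\end{equation}
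where $u_j(t)=\sin(\pi^jt)+\pi^j\cos(\pi^jt)$.

We claim that for all $x\in\R^D$ and $A\in\PD$, the symmetric matrix function $f(t)=C(x,t)-A$ satisfies \eqref{eq:surround}. Let $E\ne0$ be symmetric.

Suppose first that $E\preceq0$. Then $\ip{E}{A}<0$. As $t\to-\infty$ we have $C(x,t)=O(t^{-2})$, so $\ip{E}{f(t)}\to-\ip{E}{A}>0$.

Otherwise there is a unit vector $\xi$ with $\xi^\top E\xi>0$. The numbers $\pi,\dots,\pi^D$ are linearly independent over $\mathbb Q$, and each $u_j$ is a sinusoid of frequency $\pi^j$ and amplitude at least $1$. By Kronecker's theorem there are $t_n\to+\infty$ with $u(t_n)\to\xi$. Then $(1+t_n^2)^2e^{-2t_n}C(x,t_n)\to\xi\xi^\top$, so $\ip{E}{f(t_n)}\to+\infty$. This proves the claim.

\emph{Step 2: a density with the right average.} Put
\[
\Psi(x,A,\Lambda)=\int_\R\exp\big(\ip{\Lambda}{C(x,t)-A}-\cosh 3t\big)\,dt.
\]
The exponent is a polynomial in $(x,A,\Lambda)$. On any bounded set of complex arguments, its real part is at most $c\,e^{2|t|}-\cosh3t$ for some constant $c$. So $\Psi$ is finite and entire. By Lemma \ref{lem:tilt}, for $(x,A)\in\R^D\times\PD$ the equation $\nabla_\Lambda\Psi=0$ has a unique real symmetric solution $\Lambda(x,A)$, and the Hessian in $\Lambda$ is invertible. By the implicit function theorem, $\Lambda(x,A)$ is real-analytic. The positive probability density
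\begin{equation}\label{eq:rho}
\rho(t\,|\,x,A)=\frac{\exp\big(\ip{\Lambda(x,A)}{C(x,t)-A}-\cosh3t\big)}{\Psi(x,A,\Lambda(x,A))}
\end{equation}
then satisfies
\begin{equation}\label{eq:moment}
\int_\R C(x,t)\,\rho(t\,|\,x,A)\,dt=A.
\end{equation}

\emph{Step 3: the inner layer.} Let $R(t\,|\,x,A)$ be the distribution function of $\rho$. It is jointly real-analytic, as one sees by splitting the integral at $0$ and using the bound of Step 2. Define $H$ by
\[
R\big(H(x,A,z)\,|\,x,A\big)=N(z).
\]
Since $\partial_tR=\rho>0$, the function $H$ is real-analytic. For fixed $(x,A)$ it maps $\R$ onto $\R$, with $\partial_zH=\gamma(z)/\rho(H\,|\,x,A)>0$. Hence $(x,z)\mapsto(x,H(x,A(x),z))$ is a $C^r$ bijection with invertible Jacobian, and $T_m$ is a $C^r$ diffeomorphism.

For fixed $x$ and Gaussian $z$, the variable $t=H(x,A(x),z)$ has density $\rho(\cdot\,|\,x,A(x))$. So \eqref{eq:moment} says that $A_{T_m}=A$, and \eqref{eq:avg} completes the proof.
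\end{proof}

Because the construction is pointwise in $x$, it applies unchanged on any open set $\Omega\subset\R^D$, where it maps $\Omega\times\R$ onto $\Phi(\Omega\times\R)$. For the same reason, a smooth family $m_\theta$ gives a smooth family of flows.

The same flow reproduces the quantities that are computed from samples, one data point at a time. The proof is in Appendix \ref{app:stein}.

\begin{theorem}\label{thm:stein}
Let $m$ be a $C^2$ diffusion matrix. Fix $x$ and let $y=T_m(x,z)$ with $z\sim\mathcal N(0,1)$.
\begin{enumerate}
\item[(a)] There is a finite number $c_m(x)$, independent of $p$, such that
\[
\E_z[\ell_I(p_Y)(y)]=\ell_m(p)(x)+c_m(x).
\]
\item[(b)] For a $C^1$ vector field $f$ on $\R^D$, put $g_f=\nabla X^\top\big((m^{-\top}f)\circ X\big)$. Then
\[
\E_z\|g_f(y)\|^2=\|f(x)\|^2,\qquad
\E_z\big[\mathcal S^I_{p_Y}[g_f](y)\big]=\mathcal S^m_p[f](x).
\]
\end{enumerate}
In particular, $DSD_m(q,p)$ over $\mathcal H$ is the ordinary Stein discrepancy between $q_Y$ and $p_Y$ over $\{g_f:f\in\mathcal H\}$, with the noise integrated first.
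\end{theorem}

By part (a), on every data set, the DSM loss and the noise-averaged SM loss after $T_m$ have the same minimizers.

\subsection{Better flow design}

The flow of Theorem \ref{thm:main} has to serve all diffusion matrices, and its Jacobian is unbounded. A well conditioned $m$ admits a well conditioned flow. The proof is in Appendix \ref{app:lip}.

\begin{proposition}\label{prop:lip}
Suppose $A=mm^\top$ is $C^1$ with bounded derivative, and $\alpha I\preceq A\preceq\beta I$ for constants $0<\alpha\le\beta$. Then $m$ is represented by a globally bi-Lipschitz flow with one noise coordinate and two coupling layers.
\end{proposition}

Next we show that the curved diffusion matrices are statistically relevant. Call $m$ \emph{efficient} for a model $p_\theta$ at $\theta_0$ if, for some constant invertible matrix $M$,
\begin{equation}\label{eq:eff}
\nabla_\theta\ell_m(p_\theta)(x)=-M\,\nabla_\theta\log p_\theta(x)\qquad\text{at $\theta=\theta_0$, for all $x$.}
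\end{equation}
For regular estimating equations, this is the condition for the asymptotic variance to equal the Cram\'er--Rao bound \citep{godambe}. See \citet{nagai} for the case of score matching.

\begin{proposition}\label{prop:eff}
Consider the Student-t family on $\R^2$ with two degrees of freedom,
\[
p_\theta(x)=\frac{\sigma^2}{\pi(\sigma^2+\|x-\mu\|^2)^2},\qquad\theta=(\mu,\sigma),\quad\theta_0=(0,1).
\]
The matrix $m=(1+\|x\|^2)I$ is efficient at $\theta_0$. For every smooth $m$ that is efficient at $\theta_0$, the metric $G$ has total curvature $4\pi$. Consequently, SM after a smooth flow of $\R^2$ is never efficient at $\theta_0$, while noise-averaged SM after a suitable flow of $\R^3$ is.
\end{proposition}

The proof is in Appendix \ref{app:eff}. The proposition concerns exact efficiency. We do not claim a uniform gap in variance between the two classes of flows.

\subsection{Interpreting Riemannian score matching using flows}

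On a Riemannian manifold $(\M,G)$, the Fisher divergence is $\F_\M(q,p)=\frac12\E_q\|d\log(p/q)\|_G^2$. \citet[Proposition 3.1]{gong} identify it with $\F_m$ in local coordinates, and point to the topology of $\M$ as a reason why it is more general than the flow picture. Section \ref{sec:example} shows that curvature is a second reason. Once noise is allowed, only the topological one remains.

\begin{theorem}\label{thm:manifold}
Let $\M$ be a smooth $D$-manifold without boundary, and let $k\ge1$ be such that $\M\times\R^k$ embeds smoothly in $\R^{D+k}$. Then for every smooth metric $G$ on $\M$, there is a smooth embedding $T:\M\times\R^k\to\R^{D+k}$ such that $\F(q_Y,p_Y)=\F_\M(q,p)$ for all positive $C^2$ densities $q,p$ on $\M$.
\end{theorem}

The proof is in Appendix \ref{app:manifold}. Here $q_Y$ and $p_Y$ are Lebesgue densities on the open image of $T$. The hypothesis is clearly necessary. It holds with $k=1$ for spheres, tori and closed orientable surfaces, whatever their metric.

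\subsection{DSM with flows without noise}

It remains to ask whether the noise can be dropped. The answer depends on regularity, so we allow a wider class of maps. A \emph{rough flow} is a homeomorphism $T$ of $\R^D$ whose inverse $X$ is locally Lipschitz. Since $X$ maps null sets to null sets, the transformed laws have densities $q_Y$ and $p_Y$. Their likelihood ratio is the locally Lipschitz function $(p/q)\circ X$. Hence $\F(q_Y,p_Y)$ is still defined by \eqref{eq:fisher}. Also, $X$ is differentiable at $T(x)$ for almost every $x$, and \eqref{eq:avg} holds with $k=0$.

\begin{theorem}\label{thm:nonoise}
\leavevmode
\begin{enumerate}
\item[(a)] A smooth diffusion matrix is represented by a rough flow $T\in W^{1,1}_{\rm loc}$ if and only if $G$ is flat and complete. Every such $T$ is smooth.
\item[(b)] Every continuous diffusion matrix is represented by a rough flow $T=\nabla\varphi$, where $\varphi$ is convex and $T$ is locally H\"older continuous of every exponent less than $1$.
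\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:nonoise}. Applied to \eqref{eq:student}, part (a) shows that the one noise coordinate of Theorem \ref{thm:main} is optimal. Gradients of convex functions have locally bounded variation, so part (b) shows that $W^{1,1}_{\rm loc}$ cannot be replaced by $BV_{\rm loc}$ in part (a). Part (b) concerns the divergence only, since $p_Y$ need not be smooth enough to define a sample loss.

Part (a) reduces to a known rigidity argument for isometries \citep[see][]{lewicka}. Part (b) is related to the theorems of \citet{alberti} and \citet{ggh} on maps with a prescribed derivative. The latter construct homeomorphisms of a cube with a prescribed measurable approximate derivative, under a volume constraint. For continuous positive definite fields on $\R^D$, our construction gives a convex potential and a locally Lipschitz inverse.

\section{Conclusion}

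We showed that diffusion score matching with any sufficiently regular diffusion matrix is ordinary score matching after a normalizing flow with one noise coordinate. The same holds for the diffusion Stein discrepancy, and, subject only to a topological condition, for the Fisher divergence on Riemannian manifolds. For curved metrics the noise can be removed only by leaving the Sobolev class. Thus no smooth diffusion matrix is lost by searching over flows of $\R^{D+1}$, whereas a search over smooth flows of $\R^D$ reaches only flat metrics. These are representation results. They do not say how to train the flow, or how much variance is added when the noise is sampled instead of integrated.

\appendix

\section{Proof of Theorem \ref{thm:stein}}\label{app:stein}

Write $\rho=\rho(t\,|\,x,A(x))$, which is $C^2$ in $(x,t)$. By change of variables,
\[
p_Y=(p\circ X)\,W,\qquad W(\Phi(x,t))=\rho/J,\qquad J=\det\nabla\Phi=(1+t^2)^D.
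\]
The factor $W$ does not depend on $p$. By \eqref{eq:C} and \eqref{eq:rho}, the functions $\nabla X\circ\Phi$, $\log J$, $\log\rho$ and their derivatives up to order two are bounded by $c\,e^{c|t|}$, and $\rho\le c\exp(c\,e^{2|t|}-\cosh3t)$. The constant $c$ is locally uniform in $x$. These bounds justify every integration in $t$ below, and differentiation under the integral sign.

Let $v$ be a $C^1$ vector field on $\R^D$, and put $g=\nabla X^\top(v\circ X)$. For any $C^1$ field $V$ on $\R^{D+1}$, the divergence transforms as
\[
(\dv_yV)\circ\Phi=J^{-1}\dv_{x,t}\big(J(\nabla\Phi)^{-1}(V\circ\Phi)\big).
\]
The first $D$ rows of $(\nabla\Phi)^{-1}$ form $\nabla X$, and its last row is $(0,\dots,0,1)$. So $(\nabla\Phi)^{-1}g=(Cv,\,-w^\top v/(1+t^2))$. Taking $V=Wg$ gives
\[
\frac{\dv_y(Wg)}{W}=\frac1\rho\left[\dv_x(\rho\,Cv)-\partial_t\Big(\frac{\rho\,w^\top v}{1+t^2}\Big)\right].
\]
Integrate against $\rho\,dt$. The second term contributes zero, and \eqref{eq:moment} yields
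\begin{equation}\label{eq:div}
\E_z\left[\frac{\dv_y(Wg)}{W}\right]=\dv(Av).
\end{equation}

(a) Take $v=s_p$. Then $s_{p_Y}=g+\nabla\log W$, and expanding the square gives
\begin{equation}\label{eq:loss}
\ell_I(p_Y)=\tfrac12s_p^\top Cs_p+\frac{\dv_y(Wg)}{W}+\ell_I(W).
\end{equation}
By \eqref{eq:moment} and \eqref{eq:div}, the claim holds with $c_m(x)=\E_z[\ell_I(W)(y)]$.

(b) Take $v=m^{-\top}f$, so that $g=g_f$, $Av=mf$ and $v^\top Av=\|f\|^2$. We have
\[
\|g\|^2=v^\top Cv,\qquad \mathcal S^I_{p_Y}[g]=s_p^\top Cv+\frac{\dv_y(Wg)}{W}.
\]
Their averages over $z$ are $\|f\|^2$ and $s_p^\top mf+\dv(mf)$, as required. \qed

\section{Proof of Proposition \ref{prop:lip}}\label{app:lip}

Put $\lambda=\sqrt{2/\alpha}$ and $L=\sqrt{D\beta}$. Replace the outer layer by the bi-Lipschitz map
\[
\Phi(x,t)=\big(\lambda(x+b(t)),\,t\big),\qquad b_j(t)=L\pi^{-j}\sin(\pi^jt).
\]
Then $X(y',t)=y'/\lambda-b(t)$, and $C(t)=\frac\alpha2I+b'(t)b'(t)^\top$ is bounded and independent of $x$.

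Let $\mathcal U$ be the open set of symmetric matrices $A$ such that $P=A-\frac\alpha2I$ satisfies $P\succ0$ and $\tr P<L^2$. It contains the compact set $\{\alpha I\preceq A\preceq\beta I\}$. We check \eqref{eq:surround} for $C(t)-A=b'b'^\top-P$ with $A\in\mathcal U$. By Kronecker's theorem, the values of $b'$ are dense in $[-L,L]^D$. If $0\neq E\preceq0$, take $b'(t)$ close to $0$. Otherwise let $e>0$ be the top eigenvalue of $E$, with unit eigenvector $\xi$. Then $\ip{E}{P}\le e\tr P<eL^2$, and we take $b'(t)$ close to $L\xi$.

Apply Lemma \ref{lem:tilt} with $d\mu=\gamma\,dt$. The critical point $\Lambda(A)$ is smooth on $\mathcal U$. We obtain densities $\rho(t\,|\,x)\propto\gamma(t)e^{\ip{\Lambda(A(x))}{C(t)}}$ under which $C$ has mean $A(x)$. By compactness and the bound on $\nabla A$, there is $\kappa\ge1$ with
\begin{equation}\label{eq:kappa}
\kappa^{-1}\gamma\le\rho\le\kappa\gamma,\qquad\|\nabla_x\rho\|\le\kappa\gamma.
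\end{equation}
Let $R(\cdot\,|\,x)$ be the distribution function, and define $h(x,z)$ by $R(h\,|\,x)=N(z)$. As in Theorem \ref{thm:main}, the flow $\Phi(x,h(x,z))$ represents $m$. It remains to bound the derivatives of $h$.

Put $\bar N=\min(N,1-N)$. Applying \eqref{eq:kappa} to both tails gives $\kappa^{-1}\le\bar N(z)/\bar N(h)\le\kappa$. We have $\gamma=\mathcal I\circ\bar N$, where $\mathcal I=\gamma\circ N^{-1}$ is concave and increasing on $[0,\frac12]$ with $\mathcal I(0)=0$. Therefore $\kappa^{-1}\le\gamma(z)/\gamma(h)\le\kappa$, and also $\bar N\le2\gamma$. It follows that
\[
\kappa^{-2}\le\partial_zh=\frac{\gamma(z)}{\rho(h\,|\,x)}\le\kappa^2.
\]
Since $\int\nabla_x\rho\,dt=0$, we may estimate $\nabla_xR$ from either tail, which gives $\|\nabla_xR\|\le\kappa\bar N\le2\kappa\gamma$. Hence $\|\nabla_xh\|=\|\nabla_xR\|/\rho\le2\kappa^2$. The Jacobian of $(x,z)\mapsto(x,h)$ and its inverse are thus bounded, so this layer is bi-Lipschitz too. \qed

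\section{Proof of Proposition \ref{prop:eff}}\label{app:eff}

We use the description of this family on the sphere \citep{kato}. The map
\[
u(x)=\frac{(2x,\ \|x\|^2-1)}{1+\|x\|^2}
\]
identifies $\R^2$ with the unit sphere $S^2\subset\R^3$ minus its north pole. The round metric is $g_0=4(1+\|x\|^2)^{-2}I$, and $p_{\theta_0}dx$ is its normalized area. Direct differentiation at $\theta_0$ gives
\[
\nabla_\theta\log p_\theta=2u,\qquad\nabla_\theta\ell_m(p_\theta)=2\mathcal L_Au,\qquad
\mathcal L_Af:=p_{\theta_0}^{-1}\dv(p_{\theta_0}A\nabla f).
\]
So \eqref{eq:eff} reads $\mathcal L_Au=-Mu$. For $m=(1+\|x\|^2)I$ we have $A=4g_0^{-1}$. Then $\mathcal L_A$ is four times the spherical Laplacian and $\mathcal L_Au=-8u$, so this $m$ is efficient.

Now let $m$ be any smooth efficient matrix. Regard $A$ as a symmetric tensor on the punctured sphere, and take traces, divergences and norms with respect to $g_0$. The coordinate functions satisfy $\nabla^2u_i=-u_ig_0$. Therefore, as vectors in $\R^3$,
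\begin{equation}\label{eq:sphere}
-Mu=\mathcal L_Au=\dv A-(\tr A)\,u,
\end{equation}
where $\dv A$ is tangent to the sphere. The normal component gives $\tr A=u^\top Mu$. Since $A$ is positive definite, it is bounded.

Let $A'$ be the image of $A$ under the antipodal map. It is smooth and positive definite away from the south pole. The antipodal map is an isometry that sends $u$ to $-u$, so $A'$ also satisfies \eqref{eq:sphere}. Thus, away from the two poles, $A-A'$ is bounded, trace-free and divergence-free.

In the conformal coordinate $\zeta=x_1+ix_2$, a trace-free symmetric tensor with lowered indices has the form $\operatorname{Re}(f\,d\zeta^2)$. It is divergence-free exactly when $f$ is holomorphic, and its norm is a constant multiple of $|f|(1+|\zeta|^2)^2$. For $A-A'$ we obtain a holomorphic $f$ on $\mathbb C\setminus\{0\}$ with $|f|\le c(1+|\zeta|^2)^{-2}$. The singularity at $0$ is removable, and Liouville's theorem gives $f=0$.

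Hence $A$ and $A'$ glue to a smooth positive definite tensor on all of $S^2$. Its inverse is a smooth metric on $S^2$ that extends $G$. By the Gauss--Bonnet theorem, its total curvature is $4\pi$.

Finally, let $T$ be a smooth flow of $\R^2$ and put $m=(\nabla T)^{-1}$. Then \eqref{eq:loss} holds with $C=A$ and $W=|\det\nabla X|$, and the transformation rule for the divergence shows that its middle term is $\dv(As_p)$. So the SM loss after $T$ is $\ell_m(p_\theta)$ plus a term independent of $\theta$. The metric $G=\nabla T^\top\nabla T$ is flat, so this loss is not efficient. The assertion about $\R^3$ follows from Theorem \ref{thm:stein}(a) with $m=(1+\|x\|^2)I$. \qed

\section{Proof of Theorem \ref{thm:manifold}}\label{app:manifold}

Let $\iota:\M\times\R^k\to\R^{D+k}$ be an embedding. Write $|\cdot|_{(x,t)}$ for the norm on covectors given by the pullback of the Euclidean metric under $\iota$. Let $Q=(0,1)^k$. We regard $A(x)=G(x)^{-1}$ as a quadratic form on $T_x^*\M$, and we use $G$ to define the inner product of two such forms.

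\emph{Step 1: local moves.} A \emph{move} is a triple $\tau=(V,a,c)$, where $V$ is a compactly supported smooth vector field on $\M$ with flow $e^{sV}$, and $a,c\in\R$. It defines the quadratic form
\[
C_\tau(x,t)(\xi)=\big|\big(\xi\circ de^{aV},\ c\,\xi(V(x))\,dt_1\big)\big|^2_{(e^{-aV}x,\,t)},\qquad\xi\in T_x^*\M.
\]
We claim that for every open set $O$, every $x\in O$ and every form $E\ne0$ at $x$, there is a move with $V$ supported in $O$ such that
\begin{equation}\label{eq:move}
\min_{t\in\bar Q}\ \ip{E}{C_\tau(x,t)-A(x)}>0.
\end{equation}
If $E\preceq0$, choose $V$ with $V(x)=0$ and $dV(x)=-I$, and take $c=0$. Then $C_\tau(x,t)=O(e^{-2a})$ uniformly on $\bar Q$, so a large $a$ works. Otherwise choose $V$ with $\ip{E}{V(x)\otimes V(x)}>0$, and take $a=0$. Then
\[
C_\tau(x,t)=c^2\,|dt_1|^2_{(x,t)}\,V(x)\otimes V(x)+O(c)
\]
uniformly on $\bar Q$, so a large $c$ works.

For a fixed move, \eqref{eq:move} is an open condition on $(x,E)$. Cover $\M$ by compact sets $K_i\subset O_i$, where $(O_i)$ is a locally finite family of open sets. By compactness, finitely many moves supported in $O_i$ serve all $x\in K_i$ and all unit $E$. We obtain countably many moves $(V_n,a_n,c_n)$ with locally finite supports, such that each pair $(x,E)$ with $E\neq 0$ satisfies \eqref{eq:move} for at least one of them.

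\emph{Step 2: the outer layer.} Choose disjoint open intervals $I_n\subset(0,1)$ and points $s_n\in I_n$. Choose $\eta_n\in C_c^\infty(I_n)$ with $\eta_n(s_n)=a_n$ and $\eta_n'(s_n)=c_n$. Put $\phi_s=e^{\eta_n(s)V_n}$ for $s\in I_n$, and $\phi_s=\mathrm{id}$ for all other $s$. Near any point of $\M$ only finitely many $V_n$ are nonzero, so $\phi_s(x)$ and $\phi_s^{-1}(x)$ are smooth in $(x,s)$. Define the embedding
\[
\Phi(x,t)=\iota\big(\phi_{t_1}^{-1}(x),\,t\big).
\]
The $\M$-component of its inverse is $X(\iota(x',t))=\phi_{t_1}(x')$. Let $C(x,t)(\xi)=\|\xi\circ dX\|^2$, evaluated at $\Phi(x,t)$. This form is smooth on $\M\times\R^k$. By the chain rule it equals $C_{(V_n,a_n,c_n)}(x,t)$ when $t_1=s_n$. Hence $t\mapsto C(x,t)-A(x)$ satisfies \eqref{eq:surround} on $Q$ for every $x$.

\emph{Step 3: the inner layer.} Apply Lemma \ref{lem:tilt} with Lebesgue measure on $Q$, where $C(x,\cdot)$ is bounded. Together with the implicit function theorem, it gives probability densities $\rho(t\,|\,x)$ that are smooth and positive on $\M\times\bar Q$ and satisfy $\int_QC\rho\,dt=A(x)$. Define $t=h(x,z)$ one coordinate at a time, by taking $t_j$ to be the $N(z_j)$-quantile of its conditional law given $x,t_1,\dots,t_{j-1}$. This is the Knothe--Rosenblatt map. It makes $(x,z)\mapsto(x,h(x,z))$ a diffeomorphism from $\M\times\R^k$ onto $\M\times Q$, and for each $x$ it sends the standard Gaussian to $\rho(\cdot\,|\,x)$.

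Put $T(x,z)=\Phi(x,h(x,z))$. Since $p_Y/q_Y=(p/q)\circ X$,
\[
\F(q_Y,p_Y)=\tfrac12\E_q\int_QC(x,t)\big(d\log(p/q)\big)\,\rho(t\,|\,x)\,dt=\F_\M(q,p).
\]
This proves the theorem. \qed

\section{Proof of Theorem \ref{thm:nonoise}}\label{app:nonoise}

\subsection*{Part (a)}

If $G$ is flat and complete, the Killing--Hopf theorem gives a smooth isometry $T$ from $(\R^D,G)$ onto Euclidean space. Then $A_T=(\nabla T^\top\nabla T)^{-1}=A$, so $T$ represents $m$.

Conversely, let $T\in W^{1,1}_{\rm loc}$ be a rough flow that represents $m$. The field $B=A-A_T$ is locally bounded. Take $q$ Gaussian and $p\propto qe^f$ with $f\in C_c^\infty$. Then $\int\nabla f^\top B\,\nabla f\,q\,dx=0$. Apply this to $f=n^{-1}\chi\cos(n\xi^\top x)$ and to $f=n^{-1}\chi\sin(n\xi^\top x)$, add the results, and let $n\to\infty$. We get
\[
\int\chi^2\,\xi^\top B\xi\;q\,dx=0\qquad\text{for all }\chi\in C_c^\infty,\ \xi\in\R^D.
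\]
Polarizing in $\chi$ gives $B=0$ almost everywhere.

Being continuous and in $W^{1,1}_{\rm loc}$, the map $T$ has classical partial derivatives almost everywhere, and they agree with its weak derivatives. Differentiating $X\circ T=\mathrm{id}$ gives $\nabla X(T(x))\nabla T(x)=I$ almost everywhere. Together with $A_T=A$, this yields $\nabla T^\top\nabla T=G$. So $\nabla T$ is locally bounded and $T$ is locally Lipschitz.

At a point of differentiability with invertible derivative, the sign of $\det\nabla T$ is the local degree of $T$, which is constant for a homeomorphism. Hence
\[
\operatorname{cof}\nabla T=\pm\sqrt{\det G}\;\nabla T\,A
\]
almost everywhere, with a fixed sign. The rows of the cofactor matrix of a Lipschitz map are weakly divergence-free (the Piola identity). Each component of $T$ is therefore a weak solution of $\dv(\sqrt{\det G}\,A\nabla T_i)=0$. This equation is elliptic with smooth coefficients, so $T$ is smooth. It is then an isometry from $(\R^D,G)$ onto Euclidean space, and $G$ is flat and complete. \qed

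\subsection*{Part (b)}

Put $P=A^{-1/2}$. We look for a convex function whose distributional Hessian is $P\,dx$ plus a nonnegative singular measure. We use the Baire category method \citep{dm}, in the spirit of the theorem of \citet{zam} that a typical convex surface has zero curvature almost everywhere.

\emph{Step 1: a complete space.} Choose a smooth $\varphi_0$ with $\nabla^2\varphi_0\succ P+I$ everywhere. A smooth convex function of $\|x\|^2$ with sufficiently large derivative will do. Let
\[
\mathcal X_0=\big\{\varphi\in C^\infty(\R^D):\ \nabla^2\varphi\succ P\text{ everywhere},\ \sup\|\nabla\varphi-\nabla\varphi_0\|<1\big\}.
\]
Let $\mathcal X$ be its closure in the Fr\'echet space $\bigcap_{\alpha<1}C^{1,\alpha}_{\rm loc}(\R^D)$. This is a nonempty complete metric space.

For $\varphi\in\mathcal X$, the distribution $\mu_\varphi=\nabla^2\varphi-P\,dx$ is positive semidefinite, so it is a matrix-valued Radon measure. Let $e_\varphi\ge0$ be the density of the absolutely continuous part of $\tr\mu_\varphi$. For the open ball $B_j$ of radius $j$ about $0$, put
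\[
J_j(\varphi)=\int_{B_j}\min(e_\varphi,1)\,dx.
\]

\emph{Step 2: the sets $\{J_j<\delta\}$ are open.} We have
\[
J_j(\varphi)=\inf\Big\{\int\chi\,d(\tr\mu_\varphi)+\int_{B_j}(1-\chi)\,dx:\ \chi\in C_c^\infty(B_j),\ 0\le\chi\le1\Big\}.
\]
The inequality $\le$ is immediate. For the reverse, remove from $B_j\cap\{e_\varphi<1\}$ a Lebesgue null set that carries the singular part, and approximate the indicator of what remains by such $\chi$ in $L^1(B_j,\tr\mu_\varphi+dx)$. For fixed $\chi$, the expression in braces is continuous in $\varphi$, by integration by parts. So $J_j$ is upper semicontinuous.

\emph{Step 3: these sets are dense for every $\delta>0$.} Fix $\varphi\in\mathcal X_0$ and $0<\varepsilon<1$, and let $E=\nabla^2\varphi-P\succ0$. For $x_0\in\bar B_j$ and small $\eta>0$, the constant matrix $K=E(x_0)-\eta I$ is positive definite, and near $x_0$ we have $E-K\succ0$ and $\tr(E-K)<\varepsilon$. Cover $\bar B_j$ by finitely many such neighbourhoods, with matrices $K_l$. Take smooth $\chi_l\ge0$, compactly supported in them, with $\sum\chi_l\le1$ everywhere and $\sum\chi_l=1$ on $\bar B_j$. Then
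\[
E':=E-\sum_l\chi_lK_l=\Big(1-\sum_l\chi_l\Big)E+\sum_l\chi_l(E-K_l)
\]
is positive definite everywhere, and $\tr E'<\varepsilon$ on $B_j$. By diagonalizing each $K_l$, write
\[
\sum_l\chi_lK_l=\sum_{i=1}^{r}a_i\,v_iv_i^\top,
\]
with constant unit vectors $v_i$ and $0\le a_i\in C_c^\infty$.

Choose a smooth $1$-periodic function $\psi$ such that $1+\psi''$ is nonnegative and vanishes outside an interval of length $\varepsilon/r$ in each period. This is possible because any smooth periodic function of mean zero has a periodic second antiderivative. Put
\[
\varphi_n=\varphi+n^{-2}\sum_{i=1}^ra_i(x)\,\psi(n\,v_i^\top x).
\]
The perturbation is supported in a fixed compact set. It is $O(1/n)$ in $C^1$ and $O(1)$ in $C^2$, so it tends to zero in $C^{1,\alpha}$ for every $\alpha<1$. Moreover,
\[
\nabla^2\varphi_n-P=E'+\sum_{i=1}^ra_i\big(1+\psi''(n\,v_i^\top x)\big)v_iv_i^\top+O(1/n),
\]
where the error is supported in the same compact set. So $\varphi_n\in\mathcal X_0$ for large $n$. The middle sum vanishes on $B_j$ outside a set of measure at most $\varepsilon|B_j|+o(1)$. Hence $\limsup_nJ_j(\varphi_n)\le2\varepsilon|B_j|$. Since $\varepsilon$ is arbitrary and $\mathcal X_0$ is dense in $\mathcal X$, the claim follows.

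\emph{Step 4: the flow.} By Baire's theorem there is $\varphi\in\mathcal X$ with $J_j(\varphi)=0$ for all $j$. The absolutely continuous part of $\mu_\varphi$ is then positive semidefinite with zero trace, so it vanishes.

Let $T=\nabla\varphi$. Passing to the limit from $\mathcal X_0$, we find constants $c_j>0$ with
\[
(T(x)-T(x'))^\top(x-x')\ge c_j\|x-x'\|^2\qquad\text{for }x,x'\in B_j.
\]
So $\varphi$ is convex and $T$ is injective. Since $\|T-\nabla\varphi_0\|\le1$ and $\nabla^2\varphi_0\succeq I$, the function $\varphi$ grows superlinearly and $\|T(x)\|\to\infty$ as $\|x\|\to\infty$. Minimizing $\varphi(x)-y^\top x$ shows that $T$ is onto. Its inverse $X$ maps bounded sets to bounded sets, so it is locally Lipschitz by the displayed inequality. Thus $T$ is a rough flow, and it has the stated H\"older regularity because $\varphi\in\mathcal X$.

By Alexandrov's theorem \citep[Theorem 14.25]{villani}, the gradient of a convex function is differentiable almost everywhere, and its derivative is the density of the absolutely continuous part of the distributional Hessian. Hence $\nabla T(x)=P(x)$ for almost every $x$. At such points $X$ is differentiable at $T(x)$, with derivative $P(x)^{-1}=A(x)^{1/2}$. Therefore $A_T=A$ almost everywhere, and \eqref{eq:avg} shows that $T$ represents $m$. \qed

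\end{document}
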